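# When Anti-Collapse Penalties Cause Collapse: A Condensation Law for Distribution-Matching Vector Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A codebook that minimizes quantization error uses every codeword. Leading vector quantizers minimize this error plus a Wasserstein or MMD penalty that is meant to prevent codebook collapse. We ask whether full utilization survives the penalty, and show that it fails at the global optimum, for any fixed positive weight. First, we determine the asymptotic error, codebook distribution and effective utilization of Wasserstein VQ for every density with enough moments. A positive fraction of the codewords can condense onto an affine subspace. Second, we show that Gaussian features lie exactly at the threshold of this transition. A Student source with $\nu$ degrees of freedom in dimension $d$ loses the fraction $4/(d(\nu-2))$ of its codebook, and a scalar Laplace source loses half. Third, for a dense class of densities on the cube in dimension at least three, optimal MMD codebooks of size $K$ have $K^{1-\Theta(1/\log\log K)}$ codewords that are never selected.

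## 1 Introduction

*A Unifying View of Vector, Product and Scalar Quantization* (henceforth UV) argues that quantization error is a better objective than codebook utilization. Its Propositions 1 and 4 show that minimizing the loss already forces full utilization. However, its two lowest-error quantizers, Wasserstein VQ and MMD VQ, minimize a penalized error (UV, Equation 10), which those propositions do not cover. Neither reaches 100% utilization in its Table 3. This suggests a question: **does an optimal codebook still use all its codewords once the anti-collapse penalty is added?** We answer it in three steps.

First, we solve the large-codebook limit of Wasserstein VQ. The solution is governed by one nonnegative quadratic polynomial. The useful codewords follow an explicit density, and the rest accumulate on the zero set of that polynomial.

Second, we locate the transition for elliptical sources. The Gaussian is exactly critical in every dimension. Every density proportional to $e^{-|x|^\beta}$ with $\beta<2$ condenses. For suitable bounded sources, the fraction of codewords that are ever selected converges to any prescribed number in $(0,1)$.

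Third, we analyze MMD VQ, which matches the entire distribution. For a dense class of sources its dead fraction vanishes more slowly than any power of $K$, and we prove upper and lower bounds of matching form. When the feature variance is small, MMD VQ also loses a positive fraction.

Our contributions are:

1. **A Condensation Law.** We give exact asymptotics for Wasserstein VQ and identify the Gaussian as its critical point (Propositions 1 and 2).
2. **A Dead-Codeword Count.** We count the dead codewords of MMD VQ and show that it has no source-independent utilization guarantee (Propositions 3 and 4).

## 2 Background

### 2.1 Vector Quantization

Let $X\sim P$ have density $p$ on $\mathbb R^d$. A codebook is a tuple $\phi=(e_1,\dots,e_K)$. Its error and its empirical distribution are
$$\mathcal E(\phi)=\mathbb E\min_j|X-e_j|^2,\qquad \rho_\phi=\frac1K\sum_j\delta_{e_j}.$$
Let $p_j$ be the probability that $e_j$ is the nearest codeword, with ties going to the lowest index. Codeword $j$ is *dead* if $p_j=0$ and *live* otherwise. Throughout,
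$$s=2/d,\qquad \alpha=\frac1{1+s}=\frac d{d+2}.$$

### 2.2 Distribution-Matching Quantization

With the encoder frozen, the population objective is
$$J(\phi)=\mathcal E(\phi)+\gamma\,\mathcal L(\phi),\qquad\gamma>0.$$

In **Wasserstein VQ** (Fang et al., 2026a), $\mathcal L$ is the 2-Wasserstein distance between the Gaussians with the means and covariances of $\rho_\phi$ and $P$. Our results also hold for its square.

In **MMD VQ** (Fang et al., 2026b), $\mathcal L=\|\rho_\phi-P\|_k^2$. Here $\|\mu\|_k^2=\iint k\,d\mu\,d\mu$, and $k(x,y)=\sum_i e^{-|x-y|^2/2\sigma_i^2}$ is a finite sum of Gaussian kernels.

### 2.3 High-Resolution Theory

We use two published results. Let $a_n$ be the optimal $n$-point error for the uniform law on $[0,1]^d$, and put $Q=\inf_n n^sa_n>0$.

**(Z)** If $P$ has a finite moment of some order greater than 2, its optimal $K$-point error is $(Q+o(1))K^{-s}(\int p^\alpha)^{1/\alpha}$. This is Zador's theorem (Graf & Luschgy, 2000, Theorem 6.2).

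**(B)** Let $\psi_K$ be finite codebooks. Suppose that, along a subsequence, $K^{-1}\sum_{e\in\psi_K}\delta_e$ converges vaguely to a finite measure whose absolutely continuous part has density $\xi$. Then, along that subsequence,
$$\liminf K^s\mathcal E(\psi_K)\ge Q\int p\,\xi^{-s}.$$
The integrand is zero where $p=0$ (Dereich & Vormoor, 2011, Proposition 4.1).

## 3 On the Utilization of Penalized Optima

**Challenges.** Without a penalty, optimal codebooks have limiting density proportional to $p^\alpha$ (Bucklew, 1984; Graf & Luschgy, 2000). Since $\alpha$ is close to 1 in high dimension, pulling the codebook toward $P$ seems harmless. Yet Tang et al. (2026), quoting experiments of Fang et al. (2026b), report utilizations of 34.8% for Wasserstein VQ and 75.6% for MMD VQ on a strongly non-Gaussian source. Experiments alone cannot separate a failure of training from a preference of the objective. Work on MMD quantization (Xu et al., 2022) studies the discrepancy without the nearest-neighbor error. We know of no earlier analysis of utilization at the optimum of their sum.

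**Solutions.** We treat the penalty as a constraint and study its Lagrange multiplier. A codeword that encodes nothing still contributes to the moments of $\rho_\phi$, so it can act as a counterweight that lets other codewords take better positions. The resulting singular mass is analogous to Bose–Einstein condensation and to the singular solutions of moment-constrained entropy problems (Borwein & Lewis, 1993).

## 4 A Condensation Perspective

### 4.1 Quantities

**Definition 1.** *A size-$K$ codebook is* optimal *if $J(\phi)\le\inf J+K^{-3}$.*

This includes every exact minimizer and avoids questions of attainment. Below, $\phi_K$ is any sequence of optimal codebooks and $\gamma>0$ is fixed.

**Definition 2.** *For $t\ge0$, let $\mathrm U_t(\phi)=K^{-1}\#\{j:p_j>t/K\}$. The sequence $\phi_K$ has* effective utilization *$v$ if*
$$\lim_{t\downarrow0}\liminf_K\mathrm U_t(\phi_K)=\lim_{t\downarrow0}\limsup_K\mathrm U_t(\phi_K)=v.$$

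The utilization defined in UV is $\mathrm U=\mathrm U_0$. Effective utilization also discounts codewords that are selected vanishingly often compared with the average.

### 4.2 The Limit of Wasserstein VQ

**Assumption 1.** *$\mathbb E|X|^r<\infty$ for some $r>2+4/d$.*

Let $\mathcal Q$ be the set of nonnegative polynomials $q$ of degree at most two with $\mathbb Eq(X)=1$. Define $\Phi(q)=\int p^\alpha q^{1-\alpha}$.

**Proposition 1.** *Under Assumption 1, $\Phi$ has a unique maximizer $q_\star$ on $\mathcal Q$. Put*
$$\lambda=\frac{(p/q_\star)^\alpha}{\Phi(q_\star)},\qquad \mathrm U^\star=\int\lambda.$$
*Then $\mathrm U^\star\le1$, and optimal Wasserstein codebooks satisfy the following.*

*(a) $K^s\mathcal E(\phi_K)\to Q\,\Phi(q_\star)^{1+s}$.*

*(b) The measures $\rho_{\phi_K}$ are tight. Each weak limit equals $\lambda\,dx$ plus a measure of mass $1-\mathrm U^\star$ on $\{q_\star=0\}$, a set that is empty or a proper affine subspace.*

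*(c) The effective utilization is $\mathrm U^\star$.*

*(d) If the support of $P$ is compact and disjoint from $\{q_\star=0\}$, then $\mathrm U(\phi_K)\to\mathrm U^\star$.*

Appendix A contains the proof. It also shows that the effective utilization is 1 when $\gamma=0$, so any loss is caused by the penalty.

### 4.3 The Gaussian Is Critical

An invertible affine change of variables multiplies $\Phi$ by a constant and preserves $\mathrm U^\star$. The next formula therefore covers elliptical sources as well.

**Proposition 2.** *Let $P$ be rotation invariant and satisfy Assumption 1. Define*
$$R(P)=\mathbb E|X|^2\;\frac{\int p^\alpha|x|^{-2\alpha}\,dx}{\int p^\alpha|x|^{2-2\alpha}\,dx}\in(0,\infty].$$

*(a) $\mathrm U^\star=\min\{1,R(P)\}$. If $R(P)\le1$, then $q_\star=|x|^2/\mathbb E|X|^2$ and*
$$\rho_{\phi_K}\to\lambda\,dx+(1-R(P))\,\delta_0.$$

*(b) Suppose that $p(x)=e^{-V(|x|^2)}$ and that $T(y)=2yV'(y)$ is continuous and strictly increasing on $(0,\infty)$. If $T$ is strictly concave, then $R(P)<1$. If $T$ is strictly convex, then $R(P)>1$. For a Gaussian, $T$ is linear and $R(P)=1$.*

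*(c) For every $v\in(0,1)$, some bounded, compactly supported, rotation-invariant density has $\mathrm U(\phi_K)\to v$.*

Appendix B contains the proof. For $p\propto e^{-|x|^\beta}$ we have $T(y)=\beta y^{\beta/2}$, which gives the following.

**Finding 1.** *In every dimension, optimal Wasserstein codebooks for $p\propto e^{-|x|^\beta}$ collapse a positive fraction of their codewords onto the mean if and only if $\beta<2$.*

### 4.4 Dead Codewords of MMD VQ

Let $d\ge3$, let $S=[-1,1]^d$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$.

**Proposition 3.** *Suppose $p=u^{-d/2}\mathbf 1_S$, where $u\in\mathbb R+\mathcal H$ is positive on $S$ and negative somewhere in $\mathbb R^d$. There are $c,C>0$ such that, for all large $K$, every optimal MMD codebook satisfies*
$$K^{1-C/\log\log K}\;\le\;\#\{j:p_j=0\}\;\le\;K^{1-c/\log\log K}.$$
*Moreover, $K^s\mathcal E(\phi_K)\to Q\int_Sp^{1-s}$.*

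Appendix C contains the proof. One example is $p\propto(k(0,x)-b)^{-d/2}\mathbf 1_S$ with $0<b<\min_Sk(0,\cdot)$. The admissible densities are uniformly dense among positive continuous densities on $S$. Indeed, $\mathcal H$ is dense in $C(S\cup\{x_0\})$ for any $x_0\notin S$, and $u$ can be rescaled to normalize $p$.

The dead fraction need not be small uniformly over sources.

**Proposition 4.** *Let $P$ be rotation invariant and compactly supported, with $R(P)<1$. Let $\phi_K$ be an optimal MMD codebook for the features $\varepsilon_KX$, where*
$$K^{1/d}\varepsilon_K\to\infty,\qquad K^{1/(2d)}\varepsilon_K\to0.$$
*Then the codebooks $\phi_K/\varepsilon_K$ satisfy conclusions (a)–(d) of Proposition 1 for $P$.*

Appendix D contains the proof. With the sources of Proposition 2(c), it gives optimal MMD codebooks of arbitrarily low utilization, for every such kernel and every $\gamma>0$.

## 5 Case Study

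Table 1 evaluates Proposition 2 for three families. The Student formula holds for $\nu>2+4/d$. It tends to zero as $\nu$ approaches this value, which is the moment threshold in Assumption 1.

Table 1: Limiting effective utilization of optimal Wasserstein codebooks.

| Source | $\mathrm U^\star$ | $d=1$ | $d=2$ | $d=8$ | $d=16$ |
|---|---|---|---|---|---|
| Gaussian | $1$ (critical) | 100% | 100% | 100% | 100% |
| Radial Laplace ($\beta=1$) | $1-\frac2{d^2+d+2}$ | 50% | 75% | 97.3% | 99.3% |
| Student (values for $\nu=8$) | $1-\frac4{d(\nu-2)}$ | 33.3% | 66.7% | 91.7% | 95.8% |

**Cost in Error.** For the scalar Laplace source, Proposition 1(a) and (Z) show that the penalty multiplies the limiting error by $3^7\Gamma(7/3)^3/108\approx34$.

**Product and Scalar Quantization.** When each subcodebook carries its own penalty, Proposition 1 applies to each block separately, and the losses multiply. With scalar blocks and Laplace marginals, as the number of levels grows, a fraction $2^{-d}+o(1)$ of the composite codewords carries probability $1-o(1)$. At least one bit per coordinate is wasted in the limit.

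## 6 Conclusion

The full-utilization guarantee for error minimization does not extend to distribution-matching quantizers. Moment matching produces a condensation transition with the Gaussian at its threshold, and kernel matching can require $K^{1-o(1)}$ dead codewords. For these sources, better optimization cannot restore full utilization, because the unused codewords are part of the optimum.

# Appendix

Positive constants $c,C,\kappa$ may change from line to line. They may depend on $P$, $d$, $k$ and $\gamma$, but not on $K$.

## A Proof of Proposition 1

We control the tails with a weighted version of the construction of Pierce (1970).

**Lemma 1.** *For each $N\ge1$ there is a finite set $\psi_N$ with*
$$\sum_{e\in\psi_N}(1+|e|^2)\le CN,\qquad \operatorname{dist}(x,\psi_N)^2\le CN^{-s}(1+|x|)^r\quad\text{for all }x.$$

*Proof.* For $i\ge0$ put $n_i=N2^{-id(r-2)/2}$. Whenever $n_i\ge1$, include a $2^in_i^{-1/d}$-net of the ball of radius $2^i$, with at most $Cn_i$ points. Also include the origin.

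Every point of that ball is within squared distance $4^in_i^{-s}=N^{-s}2^{ir}$ of the resulting set. When $n_i<1$, the origin provides this bound. Finally, $\sum_i4^in_i\le CN$ because $d(r-2)/2>2$. ∎

**Step 1: The multiplier.** Hölder's inequality gives
$$\int p^\alpha(1+|x|)^{2(1-\alpha)}\le\big(\mathbb E(1+|X|)^r\big)^\alpha\Big(\int(1+|x|)^{2-rd/2}\,dx\Big)^{1-\alpha}<\infty.$$
The set $\mathcal Q$ is convex. It is compact because $\mathbb E|q(X)|$ is a norm on quadratics. The function $\Phi$ is continuous by dominated convergence, and strictly concave because distinct polynomials differ almost everywhere. Hence $q_\star$ exists and is unique.

Differentiate $\Phi$ from $q_\star$ toward any $q\in\mathcal Q$. The difference quotients are monotone, so monotone convergence gives $\int p^\alpha q_\star^{-\alpha}(q-q_\star)\le0$. Thus
$$\int q\lambda\le\mathbb Eq(X)\quad\text{for every nonnegative quadratic }q,\qquad\int q_\star\lambda=1.\tag{1}$$
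Taking $q=1$ gives $\mathrm U^\star\le1$. With $\Lambda=\Phi(q_\star)^{1+s}$, the definition of $\lambda$ gives
$$p\lambda^{-1-s}=\Lambda q_\star\ \text{ a.e. on }\{p>0\},\qquad\int p\lambda^{-s}=\Lambda.\tag{2}$$

**Step 2: A competitor with zero penalty.** Write $z(x)=(1,x)^\top$ and $M=\mathbb E\,z(X)z(X)^\top\succ0$. Applying (1) to squares of affine functions gives $\int zz^\top\lambda\preceq M$.

Fix $\eta\in(0,1)$. Begin with $\psi_N$ for $N=c\eta K$, with $c$ so small that $K^{-1}\sum_{\psi_N}zz^\top\preceq\frac\eta4M$. By Lemma 1, there is a cube, independent of $K$, outside which the error is at most $\eta K^{-s}$.

Partition this cube into small cubes $B$. In each cube with $P(B)>0$, place $\lfloor(1-\eta)K\int_B\lambda\rfloor$ points that are optimal for $P$ restricted to $B$. Hölder's inequality gives
$$\Big(\int_Bp^\alpha\Big)^{1/\alpha}\le\Big(\int_Bp\lambda^{-s}\Big)\Big(\int_B\lambda\Big)^s.$$
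By (Z), the total error is therefore at most $K^{-s}\big(Q\Lambda(1-\eta)^{-s}+\eta+o(1)\big)$.

For a sufficiently fine fixed partition, the points in the small cubes satisfy $K^{-1}\sum zz^\top\preceq(1-\eta)M+\frac\eta4M$. Summing over all points placed so far,
$$M'=M-K^{-1}\sum zz^\top\succeq\tfrac\eta2M.$$
The upper-left entry of $M'$ is $m/K$, where $m\ge\eta K/2$ is the number of codewords still available. Thus $(K/m)M'$ prescribes a mean and a positive definite covariance.

For large $K$, list $m$ points by cycling through the vertices of a simplex, and apply an affine map to give them this mean and covariance. Adding them cannot increase the error, and it makes the penalty exactly zero. Letting $\eta\to0$ gives
$$\limsup K^sJ(\phi_K)\le Q\Lambda.$$

In particular, the penalty of $\phi_K$ tends to zero, so its first two moments converge to those of $P$. Since $q_\star\ge0$, we obtain
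$$\limsup K^s\mathcal E(\phi_K)\le Q\Lambda,\qquad(\rho_{\phi_K})\text{ is tight},\qquad\int q_\star\,d\rho\le1\text{ for every limit }\rho.\tag{3}$$
The remaining steps use only (3).

**Step 3: The limit measure.** For $y\ge0$ define
$$G(x,y)=p(x)y^{-s}-p(x)\lambda(x)^{-s}+s\Lambda q_\star(x)\,(y-\lambda(x)).$$
By (2), for almost every $x$ this function is convex in $y$, nonnegative, and zero only at $y=\lambda(x)$. This includes the case $p(x)=0$, where $\lambda(x)=0$. For $\xi\ge0$ with $\int q_\star\xi<\infty$,
$$\int G(x,\xi(x))\,dx=\int p\xi^{-s}-\Lambda+s\Lambda\Big(\int q_\star\xi-1\Big).\tag{4}$$

Let $\rho=\xi\,dx+\rho_0$ be the Lebesgue decomposition of a subsequential limit. By (B) and (3), $\int p\xi^{-s}\le\Lambda$. Then (3) and (4) give
$$\int G(x,\xi(x))\,dx+s\Lambda\int q_\star\,d\rho_0\le0.$$
Hence $\xi=\lambda$, and $\rho_0$ is carried by $\{q_\star=0\}$. This proves (b). Applying (B) with $\xi=\lambda$ proves (a).

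**Step 4: Effective utilization.** Fix $t>0$, and call a codeword *used* if $p_j>t/K$. The measure $K^{-1}\sum_{\text{used}}\delta_{e_j}$ is at most $\rho_{\phi_K}$. It is also at most $t^{-1}\sum_jp_j\delta_{e_j}$, which converges to $P/t$ because the error vanishes. Each of its weak limits is therefore absolutely continuous, with a density $\lambda_t\le\lambda$. It follows that $\limsup_K\mathrm U_t\le\mathrm U^\star$.

For the converse, define
$$\omega(t)=\sup_{P(A)\le t}\mathbb E\big[(1+|X|)^r\mathbf 1_A(X)\big],$$
which tends to zero with $t$. Choose $\eta=\eta(t)\to0$ with $\eta^{-s}\omega(t)\to0$.

Keep the used codewords and add $\psi_{\eta K}$. The discarded cells have total probability at most $t$. By Lemma 1, the error increases by at most $C(\eta K)^{-s}\omega(t)$.

Pass to a subsequence that attains $\liminf_K\mathrm U_t$ and along which all these measures converge. For the new codebooks, the absolutely continuous part of the limit is $\xi_t=\lambda_t+\zeta_t$, where
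$$\int\lambda_t=\liminf_K\mathrm U_t,\qquad\int(1+|x|^2)\zeta_t\le C\eta.$$
As $t\to0$, (B) gives $\int p\xi_t^{-s}\le\Lambda+o(1)$. Also $\int q_\star\xi_t\le1+C\eta$. By (4), $\int G(x,\xi_t(x))\,dx\to0$.

Along a sequence $t\to0$ we therefore have $\xi_t\to\lambda$ almost everywhere. Fatou's lemma gives $\liminf\int\lambda_t\ge\mathrm U^\star$. Since $\mathrm U_t$ is monotone in $t$, this proves (c).

When $\gamma=0$, the same lower-bound argument applies with $q_\star$ replaced by 1, using (Z) and vague limits. It gives effective utilization 1.

**Step 5: Dead codewords.** Suppose $P$ has compact support. Since the error vanishes, $\sup_{x\in\operatorname{supp}P}\operatorname{dist}(x,\phi_K)\to0$. Every live codeword thus lies within $o(1)$ of the support. Under the hypothesis of (d), part (b) gives $\limsup\mathrm U\le\mathrm U^\star$. The reverse bound follows from $\mathrm U\ge\mathrm U_t$ and (c). ∎

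## B Proof of Proposition 2

Write $m=\mathbb E|X|^2$ and $A_i=\int p^\alpha|x|^{2i-2\alpha}$, so that $R(P)=mA_0/A_1$.

**Part (a).** By uniqueness, $q_\star$ is rotation invariant. It therefore equals $q_b=1-b+b|x|^2/m$ for some $b\in[0,1]$.

If $R(P)\le1$, concavity gives
$$\Phi(q_b)\le\Phi(q_1)+(1-\alpha)(1-b)\,m^{\alpha-1}(mA_0-A_1)\le\Phi(q_1).$$
Thus $q_\star=q_1$, and direct substitution gives $\int\lambda=R(P)$.

If $R(P)>1$, then $q_\star\ne q_1$, since otherwise $\int\lambda>1$. So $q_\star$ has no zeros, and Proposition 1(b) forces $\mathrm U^\star=1$.

**Part (b).** Let $\tilde P$ have density proportional to $p^\alpha|x|^{-2\alpha}$. With $y=|x|^2$,
$$R(P)=\mathbb E_Py\,/\,\mathbb E_{\tilde P}\,y.$$
Under $P$, the variable $\tau=\log|x|$ has density proportional to $h(\tau)=\exp(d\tau-V(e^{2\tau}))$. Since $d-2\alpha=\alpha d$, its density under $\tilde P$ is proportional to $h^\alpha$.

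We have $(\log h)'=d-T(y)$. Thus $h$ is strictly log-concave and, being integrable, has exponentially decaying tails. In particular, $\tilde P$ is well defined. Integrating $h'$ and $(h^\alpha)'$ gives
$$\mathbb E_PT=\mathbb E_{\tilde P}T=d.\tag{5}$$
For a Gaussian, $T$ is proportional to $y$, so $R(P)=1$.

For the other cases we use the sign-change argument of Karlin & Novikoff (1963). The ratio $d\tilde P/dP$ is a multiple of $h^{\alpha-1}$. Hence $\tilde P-P$ is negative for $y$ in some interval $(y_1,y_2)$ and positive outside its closure. Let $\ell$ be the affine function with $\ell(T(y_i))=y_i$ for $i=1,2$.

If $T$ is strictly concave, then $y$ is a strictly convex function of $T$. So $y-\ell(T)$ has the same sign as $\tilde P-P$. By (5),
$$\mathbb E_{\tilde P}\,y-\mathbb E_Py=\int\big(y-\ell(T)\big)\,d(\tilde P-P)>0.$$
If $T$ is strictly convex, the sign is reversed.

**Part (c).** Let $P_1$ be uniform on $\{1\le|x|\le2\}$. The weight $|x|^{-2\alpha}$ decreases with the radius, so $R(P_1)\ge1$.

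Mix $P_1$, with weight $w$, and its dilation by $\epsilon<1/2$, with weight $1-w$. The supports are disjoint. Dilation preserves $A_0$ and multiplies $A_1$ by $\epsilon^2$. The mixture therefore has
$$R=R(P_1)\,\frac{\big(w+(1-w)\epsilon^2\big)\big(w^\alpha+(1-w)^\alpha\big)}{w^\alpha+(1-w)^\alpha\epsilon^2}.$$
This tends to $R(P_1)$ as $w\to1$, and to 0 as $w=\epsilon^2\to0$. By continuity it takes every value in $(0,1)$. The support avoids the origin, so Proposition 1(d) applies. ∎

**Entries of Table 1.** For $p\propto e^{-|x|}$, Gamma integrals give
$$\mathbb E_Py=d(d+1),\qquad\mathbb E_{\tilde P}\,y=d(\alpha d+1)/\alpha.$$
For $p\propto(1+|x|^2)^{-(\nu+d)/2}$, Beta integrals give
$$\mathbb E_Py=\frac d{\nu-2},\qquad\mathbb E_{\tilde P}\,y=\frac{\alpha d}{\alpha\nu-2}.$$

## C Proof of Proposition 3

For $w\in\mathbb R+\mathcal H$, let $\|w\|$ denote the norm of its $\mathcal H$-component. We use three standard facts.

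- If $\mu$ is a signed measure of total mass zero, then $|\int w\,d\mu|\le\|w\|\,\|\mu\|_k$.
- The map $x\mapsto k(x,\cdot)\in\mathcal H$ is bounded and has bounded derivatives of every order. In particular, $u$ is bounded and Lipschitz.
- For a multi-index $\mathbf a$, the function $x^{\mathbf a}e^{-|x|^2/2\sigma_1^2}$ lies in $\mathcal H$ and has norm at most $\sigma_1^{|\mathbf a|}\sqrt{\mathbf a!}$ (Steinwart et al., 2006).

Put $I=\int_Sp^{1-s}=\int u\,dP$. The gain from dead codewords is of lower order than the error, so we first need versions of (Z) and (B) with polynomial rates.

### C.1 Quantitative High-Resolution Bounds

We use boundary nets, as in the classical proof of (Z). Let $B$ be a cube of side $h$, and let $0<\delta\le h$. Take a $\delta$-net of each face and call their union $W_B$. Then $|W_B|\le C(h/\delta)^{d-1}$, and for every codebook $\phi$ and every $x\in B$,
$$\operatorname{dist}\big(x,(\phi\cap B^\circ)\cup W_B\big)^2\le\operatorname{dist}(x,\phi)^2+\delta^2.\tag{6}$$
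Indeed, if the nearest codeword is outside $B^\circ$, project $x$ onto the nearest face and apply Pythagoras.

**Lemma 2.** *$a_n\le Qn^{-s}(1+Cn^{-\kappa})$.*

*Proof.* Fix a large $\ell$. Quantize a cube of side $L\ell$ optimally with $\lfloor(L\ell)^d\rfloor$ points. By (Z), the mean error tends to $Q$ as the integer $L\to\infty$. Apply (6) to its $L^d$ subcubes of side $\ell$, with $\delta=\ell^{-1/d}$.

Let subcube $B$ then have $t_B\ell^d$ points and mean error $E_B$. For large $L$, averaging over the subcubes gives one with
$$E_B+sQt_B\le(1+s)Q+C\ell^{-1/d}.$$
The definition of $Q$ gives $E_B\ge Qt_B^{-s}$. The convex function $t^{-s}+st$ has a nondegenerate minimum $1+s$ at $t=1$. Hence
$$|t_B-1|\le C\ell^{-1/(2d)},\qquad E_B\le Q+C\ell^{-1/(2d)}.$$
Choose $\ell^d=n(1-C'n^{-1/(2d^2)})$, with $C'$ large enough that at most $n$ points are used, and rescale. Small $n$ are absorbed into the constant. ∎

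For the next two lemmas, partition $S$ into equal cubes $B$ of side $h\asymp K^{-3/(4d)}$.

**Lemma 3.** *Let $\xi$ satisfy $p/2\le\xi\le2p$ and $\operatorname{Lip}\xi\le\operatorname{Lip}p+1$ on $S$. Let $\rho$ be a probability measure with $\rho\ge\xi\mathbf 1_S\,dx$. For large $K$, some size-$K$ codebook satisfies*
$$K^s\mathcal E(\phi)\le Q\int_Sp\xi^{-s}+CK^{-\kappa},\qquad\|\rho_\phi-\rho\|_k^2\le CK^{-3/d}.$$

*Proof.* Let $n_B\asymp K^{1/4}$ be the largest multiple of $2^d$ not exceeding $K|B|\min_B\xi$. Place an optimal uniform pattern of $n_B/2^d$ points in one orthant of $B$, and reflect it into the others. By Lemma 2, the error on $B$ is at most
$$(\max_Bp)\,Q|B|^{1+s}n_B^{-s}(1+CK^{-\kappa}).$$
Summing and using the Lipschitz bounds gives the first inequality.

Each pattern has its barycenter at the center of its cube. A second-order Taylor expansion of $x\mapsto k(x,\cdot)$ shows that the points placed so far, with weights $1/K$, are within $Ch^2$ of $\sum_B(n_B/K)\operatorname{Unif}(B)$ in $\|\cdot\|_k$.

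The remaining part of $\rho$ is nonnegative and has mass $m/K$, where $m=K-\sum_Bn_B$. Draw the last $m$ codewords independently from its normalization. Their expected squared discrepancy from that part is at most $Cm/K^2$. Some outcome therefore has
$$\|\rho_\phi-\rho\|_k^2\le C(h^4+K^{-1})\le CK^{-3/d},$$
where we used $d\ge3$. ∎

Taking $\rho=P$ shows that optimal codebooks satisfy
$$K^sJ(\phi_K)\le QI+CK^{-\kappa},\qquad\|\rho_{\phi_K}-P\|_k\le CK^{-1/d}.\tag{7}$$

**Lemma 4.** *If $w\in\mathbb R+\mathcal H$ and $w\ge u$ on $\mathbb R^d$, then*
$$\frac{K^s\mathcal E(\phi_K)}Q\ge I+\frac sK\sum_{j\text{ dead}}w(e_j)-s\sup_S(w-u)-C\|w\|K^{-1/d}-CK^{-\kappa}.$$
*The constants do not depend on $w$.*

*Proof.* The density is bounded below on $S$. A point of $S$ at distance $D$ from the codebook thus forces error at least $c\min(D,1)^{d+2}$. By (7), every live codeword is within $CK^{-\kappa}$ of $S$. Delete the dead codewords and project the live ones onto $S$. This does not increase the error, and it changes each $u(e_j)$ by at most $CK^{-\kappa}$.

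Put $\ell=hK^{1/d}\asymp K^{1/(4d)}$, and apply (6) with $\delta=K^{-1/d}\ell^{-1/d}$. In total this adds at most $CK\ell^{-1/d}$ points and at most $K^{-s}\ell^{-2/d}$ to the error.

Let $n_B$ be the resulting number of points for $B$, and let $p_B=\min_Bp$. By the definition of $Q$, the error on $B$, multiplied by $K^s/Q$, is at least
$$|B|\,p_B\Big(\frac{n_B}{K|B|}\Big)^{-s}\ge(1+s)|B|\,p_B^{1-s}-s\,p_B^{-s}\frac{n_B}K.$$
This is the tangent inequality for $y\mapsto y^{-s}$ at $p_B$. Since $p_B^{-s}=\max_Bu$, summing gives
$$\frac{K^s\mathcal E(\phi_K)}Q\ge(1+s)I-\frac sK\sum_{j\text{ live}}u(e_j)-CK^{-\kappa}.$$
Replace $u$ by $w$ in the sum. To finish, note that (7) gives
$$\frac1K\sum_{j=1}^Kw(e_j)\le I+\sup_S(w-u)+C\|w\|K^{-1/d}.\qquad∎$$

### C.2 Lower Bound on the Number of Dead Codewords

Choose $x_0$ with $u(x_0)<0$. We place mass at $x_0$ and hide it from the kernel by perturbing the codebook density on $S$.

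Let $n=\lceil5\log K/\log\log K\rceil$, and let $L_i$ be the orthonormal Legendre polynomials on $[-1,1]$. Define
$$g(x)=\prod_{l=1}^d\sum_{i=0}^nL_i(x_{0,l})L_i(x_l),\qquad\mu=\delta_{x_0}-g\mathbf 1_S\,dx.$$
The measure $\mu$ annihilates all polynomials of degree at most $n$. On a fixed compact interval, $L_i$ and $L_i'$ grow at most exponentially in $i$. Hence $\sup_S|g|+\operatorname{Lip}_Sg\le A^n$ for a constant $A>1$.

Expand $k$ in powers of $|x-y|^2$ up to the power $\lfloor n/2\rfloor$. This Taylor polynomial is annihilated by $\mu$. Bounding the remainder on $S\cup\{x_0\}$ gives, for large $K$,
$$\|\mu\|_k^2\le C^n/\lfloor n/2\rfloor!\le K^{-2}.$$
In particular, $\int_Sug\le u(x_0)+\|u\|/K$.

Put $\theta=c_1A^{-2n}$ for a small constant $c_1$, and let $\xi=p-\theta g$ on $S$. Then
$$\rho=P+\theta\mu=\xi\mathbf 1_S\,dx+\theta\delta_{x_0}$$
is a probability measure that satisfies the hypotheses of Lemma 3. Taylor's formula gives
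$$\int_Sp\xi^{-s}\le I+s\theta\int_Sug+C\theta^2A^{2n}\le I-c\theta.$$
Since $\|\rho-P\|_k\le K^{-1}$, Lemma 3 yields
$$K^sJ(\phi_K)/Q\le I-c\theta+CK^{-\kappa}.$$

Let $D_K$ be the dead fraction. Lemma 4 with $w=u$ gives
$$K^sJ(\phi_K)/Q\ge I-s\|u\|_\infty D_K-CK^{-\kappa}.$$
Finally, $\theta\ge K^{-C/\log\log K}$, which dominates $K^{-\kappa}$. Thus $D_K\ge c\theta$, which proves the lower bound.

### C.3 Upper Bound on the Number of Dead Codewords

Choose $a,c_0>0$ such that $u\ge c_0$ on $(1+2a)S$. Now take $n=\lfloor\log K/(2d\log\log K)\rfloor$. Write $t=|x|^2/2\sigma_1^2$ and define
$$b(x)=\Big(1-e^{-t}\sum_{i=0}^n\frac{t^i}{i!}\Big)+e^{-t}\sum_{l=1}^d\Big(\frac{x_l}{1+a}\Big)^{2n}.$$
The first term is $\mathbb P(\mathrm{Poisson}(t)>n)$. Both terms are nonnegative, and $b\le e^{-cn}$ on $S$ for large $n$.

For large $n$ we also have $b\ge1/2$ outside $(1+2a)S$. There are three cases.

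- If $t\ge2n$, Chebyshev's inequality shows that the first term is at least $1/2$.
- If $t<2n$ and $\|x\|_\infty\ge3(1+a)$, the second term is at least $9^ne^{-2n}\ge1$.
- Otherwise $t\le C$, and the second term is at least $e^{-C}\big(\frac{1+2a}{1+a}\big)^{2n}\ge1$.

The function $b-1$ is $e^{-t}$ times a polynomial of degree at most $2n$, whose coefficients have absolute sum at most $C^n$. Hence, for large $K$,
$$\|b\|\le C^n\sqrt{(2n)!}\le(Cn)^n\le K^{1/(2d)}.$$

Set $w=u+2(\|u\|_\infty+c_0)\,b$. Then $w\ge u$ and $w\ge c_0$ everywhere. Lemma 4 and (7) give
$$sc_0D_K\le Ce^{-cn}+CK^{-\kappa},$$
which proves the upper bound. Since $D_K\to0$, (7) and Lemma 4 with $w=u$ also give $K^s\mathcal E(\phi_K)\to QI$. ∎

## D Proof of Proposition 4

Write $\varepsilon=\varepsilon_K$. It suffices to verify (3) for $\phi_K/\varepsilon$ and the source $P$.

Use the competitor from Step 2 of Appendix A, with a cube that contains the support and without $\psi_N$. For fixed $\eta$, all its points stay bounded. Indeed, the prescribed matrix $(K/m)M'$ is bounded, and the covariance of the cycled simplex is bounded below.

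Dilate this competitor by $\varepsilon$. Its moments up to order two equal those of $\varepsilon X$. A third-order Taylor expansion of $x\mapsto k(x,\cdot)$ bounds its penalty by $C_\eta\varepsilon^6=o(\varepsilon^2K^{-s})$. Also $K^{-3}=o(\varepsilon^2K^{-s})$. Hence
$$\limsup\varepsilon^{-2}K^sJ(\phi_K)\le Q\Lambda.$$
This gives the error bound in (3). It also shows that the MMD of $\phi_K$ is $O(\varepsilon K^{-1/d})=o(\varepsilon^2)$.

Test the MMD against $f(x)=2\sigma_1^2(1-e^{-|x|^2/2\sigma_1^2})$, which lies in $\mathbb R+\mathcal H$ and is at most $|x|^2$. We obtain
$$\int\varepsilon^{-2}f(\varepsilon x)\,d\rho_{\phi_K/\varepsilon}(x)\le\mathbb E|X|^2+o(1).$$
The integrand is nonnegative, increases with $|x|$, and converges locally uniformly to $|x|^2$. The measures are therefore tight, and every limit $\rho$ satisfies $\int|x|^2\,d\rho\le\mathbb E|X|^2$. By Proposition 2(a), this says that $\int q_\star\,d\rho\le1$. ∎

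## E Limitations

Our results concern global optima of the population objective, with a frozen encoder, fixed $d$ and $K\to\infty$. The experiments in UV use $K=65536$ and $d=16$, so $K^{1/d}=2$. We do not claim that our formulas predict the utilizations measured there. Proposition 3 covers a dense class of sources, and the dead-codeword count of MMD VQ for a general density remains open.
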